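\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}[section]
\newtheorem{prop}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{remark}[definition]{Remark}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{cor}[definition]{Corollary}
\newtheorem{example}[definition]{Example}

\newcommand{\T}{\mathfrak{T}}
\newcommand{\TU}{\mathfrak{T}_{\mathcal{U}}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\diam}{diam}

\title[Sharp Gromov-Hausdorff estimates for $HC$ methods]{Sharp Gromov-Hausdorff estimates for linkage-based hierarchical clustering methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Mart\'inez-P\'erez proved that normal, faithful, standard linkage-based clustering methods are Gromov-Hausdorff continuous at ultrametric spaces. We extend this to a larger class of methods, with a sharp modulus of continuity. We then find, up to an additive constant, the worst factor by which a linkage given by a mixture of quantiles amplifies the distance from an $n$-point input to an ultrametric space. It is $4\ln n$ for average linkage and $2n$ for complete linkage, and in every case but the latter it is given by a renewal function. We also prove that single linkage is the only stable method which never merges earlier than single linkage and merges only at distances of the input. Without the last condition, there are other normal standard linkage-based methods which are even Lipschitz.
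\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A hierarchical clustering ($HC$) method turns a finite metric space into a dendrogram or, equivalently, an ultrametric space. The methods most used in practice are linkage-based: they repeatedly merge the clusters which are closest according to a linkage function. Since data carry errors, one would like to know how far the output can move when the input is perturbed. For single linkage, Carlsson and M\'emoli gave the answer in terms of the Gromov-Hausdorff distance.

\begin{prop}\cite[Proposition 26]{CM}\label{Prop: CM}
Single linkage is $1$-Lipschitz with respect to $d_{GH}$ on finite metric spaces.
\end{prop}

Complete and average linkage are not continuous. However, Mart\'inez-P\'erez showed that every normal, faithful, standard linkage-based method is \emph{semi-stable}, that is, continuous at ultrametric inputs \cite[Theorem 4.15]{MP}. This statement is qualitative, and an example in that paper indicates that the convergence is not uniform for complete linkage. He also proved that adding an unchaining condition to single linkage destroys continuity, provided that the method is ordinary and the condition is minimally bridge-unchaining \cite[Theorem 5.24]{MP}.

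The closest results that we know for other linkages require the hierarchy to be well separated. Gascuel and McKenzie \cite{GM} study the radius within which agglomerative algorithms recover a tree. Gray, Modell, Rubin-Delanchy and Whiteley \cite[Theorem 1]{GMRW} prove that average linkage does not amplify an error smaller than half the shortest branch of the dendrogram. Dreveton, Grossglauser, Kuroda and Thiran \cite{DGKT} characterize the update rules which recover all strictly separated clusters. These results do not control the merging heights when the error exceeds the branch lengths. This is the range that concerns us.

We first prove an explicit and sharp form of semi-stability for a class of methods that we call \emph{tight}. It contains all normal standard methods and many methods with unchaining conditions, and faithfulness becomes a consequence. See Theorem \ref{Th: modulus}.

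Our main result is uniform in the ultrametric space. Let $K(n)$ be the least constant such that
\[d_{GH}(\TU(X),U)\leq K(n)\, d_{GH}(X,U)\]
for every $X$ with at most $n$ points and every bounded ultrametric space $U$. We prove that $K(n)=4\ln n+O(1)$ for average linkage and $K(n)=2n+O(1)$ for complete linkage. More generally, we determine $K(n)$ up to an additive constant whenever the linkage is a fixed mixture of quantiles of the distances between two clusters. It is bounded exactly when the minimum has positive weight $q$, and then its supremum is $2/q-1$. See Theorem \ref{Th: main}.

Finally, we consider arbitrary inputs. If a method never merges earlier than single linkage and merges only at distances of the input, then it is stable only if it is single linkage. See Theorem \ref{Th: rigid}. Thus the instability theorem of \cite{MP} holds for every unchaining condition which has any effect. On the other hand, Theorem \ref{Th: Lipschitz} gives normal standard linkage-based methods, different from single linkage, which are globally Lipschitz.

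The paper is organized as follows.

Section \ref{Section: background} fixes the notation, and Section \ref{Section: HC} describes the methods under study.

Section \ref{Section: semistable} contains the estimates near ultrametric spaces and the examples showing that they are sharp.

Section \ref{Section: stable} deals with stability, and Section \ref{Section: discussion} comments on the results.

\section{Background and notation}\label{Section: background}

An $HC$ method $\T$ assigns to each finite metric space $(X,d)$ an ultrametric $u_X$ on $X$. We write $\TU(X)=(X,u_X)$. The closed balls of radius $t$ of $u_X$ form a partition $\theta_X(t)$, whose members are called \emph{blocks}. The values of $u_X$ are the \emph{levels} of the dendrogram $\theta_X$. The set of values of $d$ is denoted by $\Delta(X)$.

A \emph{$t$-chain} is a finite sequence of points with consecutive distances at most $t$, and the classes of points joined by $t$-chains are the \emph{$t$-components}. Single linkage is the method whose blocks at level $t$ are the $t$-components. Its ultrametric is $u_{SL}$.

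A \emph{correspondence} between $(X,d)$ and $(Y,d')$ is a set $\tau\subset X\times Y$ which projects onto both factors. If $(x,y)\in\tau$, we call $x$ and $y$ \emph{partners}. The \emph{distortion} of $\tau$ is the supremum of $|d(x,x')-d'(y,y')|$ over $(x,y),(x',y')\in\tau$. The distance $d_{GH}(X,Y)$ is half the infimum of the distortions. It vanishes on a pair of finite spaces only if they are isometric. See \cite{BBI}.

\begin{definition}\cite{MP}
A method is \textbf{faithful} if $u_X=d$ whenever $d$ is an ultrametric. It is \textbf{semi-stable} if $\TU$ is continuous for $d_{GH}$ at every finite ultrametric space, and \textbf{stable} if it is continuous at every finite metric space.
\end{definition}

\section{Linkage-based hierarchical clustering methods}\label{Section: HC}

A \emph{linkage function} assigns a number $\ell(A,B)\geq 0$ to two disjoint nonempty finite sets with a metric on their union. It must be invariant under isometries of the pair, must not decrease when only the distances between $A$ and $B$ are increased, and must take arbitrarily large values as $A$ and $B$ are moved apart. See \cite{ABL}. We allow real values. The minimum, maximum and mean of the \emph{cross distances} $d(a,b)$, $(a,b)\in A\times B$, are denoted by $\ell^{SL}$, $\ell^{CL}$ and $\ell^{AL}$.

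The \emph{standard} method with linkage $\ell$ starts from the partition $\Theta_0$ into singletons and $R_0=0$. While $\Theta_{i-1}\neq\{X\}$, let $R_i$ be the least linkage between two of its members. Join all pairs with linkage $R_i$, and merge the connected components of the resulting graph to obtain $\Theta_i$. If $\Theta_i=\{X\}$, put $R_{i+1}=\infty$. We set $\theta_X(t)=\Theta_i$, where $i$ is the first index with $R_{i+1}>t$.

In \cite{MP} one takes instead the last index with $R_i\leq t$. The two conventions agree when $(R_i)$ is increasing, as it is for single, complete and average linkage \cite[Proposition 3.6]{MP}. Under both of them $R_{i+1}>t$, so that
\begin{equation}\label{Eq: separated}
\ell(A,B)>t \quad\text{for distinct } A,B\in\theta_X(t).
\end{equation}
A standard method is \emph{normal} \cite{MP} if $u_X\geq u_{SL}$ and $\ell\leq\ell^{CL}$ on pairs of blocks.

An \emph{unchaining condition} $P$ is a condition on a pair of blocks and a parameter $t$, which holds when $t$ is large. For the \emph{almost-standard} method $\T(\ell;P)$ we use the formulation in \cite[Remark 3.9]{MP}, by which the methods $SL(\alpha)$ are defined there. Let $\Delta(X)=\{0=t_0<\dots<t_m\}$. The partition $\theta_X(t_i)$ is obtained from $\theta_X(t_{i-1})$ by merging along the pairs which have linkage at most $t_i$ and satisfy $P$ for $t_i$. If several blocks remain at $t_m=\diam X$, they may be merged at higher levels by any rule.

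\begin{definition}
An $HC$ method is \textbf{tight} if, for every $X$,
\begin{itemize}
\item[(T1)] $u_X\geq u_{SL}$,
\item[(T2)] $\ell^{CL}(A,B)>t$ for all $t\geq 0$ and all distinct $A,B\in\theta_X(t)$.
\end{itemize}
\end{definition}

\begin{prop}\label{Prop: tight}
The following methods are tight:
\begin{itemize}
\item[a)] every normal standard method, under either convention;
\item[b)] every standard method with $\ell^{SL}\leq\ell\leq\ell^{CL}$;
\item[c)] every $\T(\ell;P)$ such that $\ell^{SL}\leq\ell\leq\ell^{CL}$ and $\{A,B\}$ satisfies $P$ for $t$ whenever $\ell^{CL}(A,B)\leq t$.
\end{itemize}
\end{prop}

\begin{proof}
If $\ell\geq\ell^{SL}$, each pair joined up to level $t$ has a cross distance at most $t$, so the blocks at level $t$ lie in $t$-components. This gives (T1) in b) and c), and in a) it is assumed. In a) and b), (T2) follows from \eqref{Eq: separated}. In c), suppose that distinct $A,B\in\theta_X(t)$ have $\ell^{CL}(A,B)=t_i\leq t$. Two blocks of $\theta_X(t_{i-1})$ contained in $A$ and in $B$ would then have been merged at $t_i$, a contradiction.
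\end{proof}

\begin{example}
For $\alpha\geq1$, the condition of $SL(\alpha)$ asks for a simplex of the Rips complex at scale $t$ which meets $A$ and $B$ and whose dimension, multiplied by $\alpha$, is at least the smaller of the dimensions of the Rips complexes of $A$ and $B$. If $\ell^{CL}(A,B)\leq t$, a largest simplex in $A$ together with a point of $B$ will do. Hence $SL(\alpha)$ is tight.
\end{example}

\begin{definition}
Let $\mu$ be a Borel probability measure on $[0,1]$. The \textbf{$\mu$-mean} of a list of numbers, sorted as $c_1\leq\dots\leq c_N$, is
\[\int_{[0,1]} c_{\max\{1,\lceil pN\rceil\}}\,d\mu(p).\]
We denote by $\ell^\mu(A,B)$ the $\mu$-mean of the cross distances, and by $\T^\mu$ the standard method with this linkage.
\end{definition}

The unit mass at $0$, the unit mass at $1$ and Lebesgue measure give single, complete and average linkage. Medians and trimmed means are also included. All these are instances of the ordered weighted averaging linkages discussed in \cite{GCJB}. The $\mu$-mean is nondecreasing in each entry and commutes with nondecreasing affine maps. By Proposition \ref{Prop: tight}, $\T^\mu$ is tight.

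\section{Semi-stability of HC methods}\label{Section: semistable}

Throughout this section, $(X,d)$ is a finite metric space, $(U,u)$ is a bounded ultrametric space and $\tau$ is a correspondence between them with distortion at most $\delta$.

\begin{lemma}\label{Lemma: lower}
If (T1) holds and $(x,y),(x',y')\in\tau$, then $u(y,y')\leq u_X(x,x')+\delta$.
\end{lemma}

\begin{proof}
Let $t=u_X(x,x')$. By (T1) there is a $t$-chain from $x$ to $x'$, which we may take with at least one step. Passing to partners gives a $(t+\delta)$-chain from $y$ to $y'$, and $u$ is an ultrametric.
\end{proof}

\textbf{Notation:} For $y\in U$, let $\Delta_y=\{u(y,z)\,|\,z\in U\}$. Let $\omega_U(\varepsilon)$ be the supremum of $r_k-r_0$ over all $y\in U$ and all sequences $r_0<\dots<r_k$ in $\Delta_y$, $k\geq0$, with $r_j-r_{j-1}\leq\varepsilon$ for every $j$. If $U$ is finite, let $b(U)$ be the least difference between two distinct elements of the same set $\Delta_y$. This is the length of the shortest branch of its dendrogram.

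The next proof develops an observation from \cite[Lemma 4.12]{MP}: a delayed merger forces the presence of closely spaced distances.

\begin{theorem}\label{Th: modulus}
Let $\T$ be tight and $\#X=n\geq 2$. As a correspondence between $\TU(X)$ and $U$, $\tau$ has distortion at most
\[\delta+\min\{\omega_U(2\delta),\,2(n-2)\delta\}.\]
\end{theorem}

\begin{proof}
Let $(x,y),(x',y')\in\tau$ and $r_0=u(y,y')$. By Lemma \ref{Lemma: lower} we only need to bound $u_X(x,x')-r_0$ from above, and we may assume $x\neq x'$. Fix a partner $\bar a$ of each $a\in X$, choosing $y$ for $x$ and $y'$ for $x'$.

Suppose that $r_j\geq r_0$ has been defined and $u_X(x,x')>r_j+\delta$. Then $x,x'$ lie in distinct blocks $A,B$ of $\theta_X(r_j+\delta)$. By (T2) there are $a\in A$ and $b\in B$ with $d(a,b)>r_j+\delta$, so $u(\bar a,\bar b)>r_j$. By Lemma \ref{Lemma: lower}, $u(y,\bar a)$ and $u(y',\bar b)$ are at most $r_j+2\delta$, and hence so is $u(y,\bar b)$. Therefore
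\[r_{j+1}:=\max\{u(y,\bar a),u(y,\bar b)\}\in\Delta_y\cap(r_j,r_j+2\delta].\]

The numbers $r_1<r_2<\cdots$ are of the form $u(y,\bar c)$ with $c\in X\setminus\{x,x'\}$. Thus the process stops at some $k\leq n-2$, with $u_X(x,x')\leq r_k+\delta$. Finally, $r_k-r_0$ is bounded by both $\omega_U(2\delta)$ and $2k\delta$.
\end{proof}

\begin{cor}\label{Cor: semistable}
Let $\T$ be tight.
\begin{itemize}
\item[a)] $\T$ is faithful and semi-stable. Moreover, if finite spaces $X_k$ converge to an ultrametric space $U$, finite or not, then $\TU(X_k)\to U$.
\item[b)] If $U$ is finite and $d_{GH}(X,U)<b(U)/4$, then $d_{GH}(\TU(X),U)\leq d_{GH}(X,U)$.
\item[c)] If $\#X\leq n$ and $n\geq2$, then $d_{GH}(\TU(X),U)\leq(2n-3)\,d_{GH}(X,U)$.
\end{itemize}
\end{cor}

\begin{proof}
One-point inputs are unchanged by $\T$. Faithfulness is the case where $\tau$ is the identity and $\delta=0$. Part c) is immediate, and b) holds because $\omega_U(\varepsilon)=0$ for $\varepsilon<b(U)$.

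It remains to see that $\omega_U(\varepsilon)\to0$ as $\varepsilon\to0$ when $U$ is a limit of finite spaces. Such a space is totally bounded. For $\eta>0$ it is partitioned into finitely many open balls of radius $\eta$, and the distance between points in different balls depends only on the balls. So $u$ takes finitely many values in $[\eta,\infty)$. If $\varepsilon$ is smaller than their differences, a sequence as in the definition of $\omega_U(\varepsilon)$ contains at most one of them. Hence $\omega_U(\varepsilon)\leq\eta+\varepsilon$.
\end{proof}

Part a) contains \cite[Theorem 4.15]{MP} and the semi-stability of $SL(\alpha)$. For average linkage, b) is essentially \cite[Theorem 1]{GMRW}. We now look for the best constant in c).

\textbf{Notation:} Let $K_\mu(n)$ be the least constant such that
\[d_{GH}(\TU^\mu(X),U)\leq K_\mu(n)\,d_{GH}(X,U)\]
for all $X$ with $\#X\leq n$ and all bounded ultrametric spaces $U$.

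Given integers $0=N_0<N_1<\dots<N_m$, define for $1\leq k\leq m$ and $p\in[0,1]$
\[\sigma(k,p)=\#\{i\geq1\,|\,N_i<pN_k\}\in\{0,\dots,k-1\},\]
\begin{equation}\label{Eq: g}
g_0=0,\qquad g_k=1+\int_{[0,1]} g_{\sigma(k,p)}\,d\mu(p).
\end{equation}

\begin{lemma}\label{Lemma: list}
We have $1=g_1\leq g_2\leq\dots\leq g_m$. The list in which $g_{i-1}$ is repeated $N_i-N_{i-1}$ times, for $1\leq i\leq k$, has $\mu$-mean $g_k-1$.
\end{lemma}

\begin{proof}
Monotonicity follows by induction from $\sigma(k,p)\leq\sigma(k+1,p)\leq k$. Hence the list is sorted, and its entry in position $j$ is $g_s$, where $s$ is the number of $i\geq1$ with $N_i<j$. For $j=\max\{1,\lceil pN_k\rceil\}$ we get $s=\sigma(k,p)$.
\end{proof}

The next two lemmas show that this recursion governs the error from both sides.

\begin{lemma}\label{Lemma: upper}
Consider the method $\T^\mu$. Let $\#X\leq n$ and $(x,y),(x',y')\in\tau$ with $x\neq x'$. There are nondecreasing sequences of integers $(a_k)$, $(b_k)$, $1\leq k\leq m$, with $a_1=b_1=1$ and $a_m+b_m\leq n$, such that $N_k=a_kb_k$ is strictly increasing and
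\[|u_X(x,x')-u(y,y')|\leq(2g_m-1)\delta.\]
\end{lemma}

\begin{proof}
Let $r=u(y,y')$. For $t<u_X(x,x')$, consider the pair of blocks of $\theta_X(t)$ containing $x$ and $x'$. Let $(A_1,B_1),\dots,(A_m,B_m)$ be its successive values, the $k$-th being taken for $t\in[e_{k-1},e_k)$. Thus $A_1=\{x\}$, $B_1=\{x'\}$ and $e_m=u_X(x,x')$. Put $a_k=\#A_k$ and $b_k=\#B_k$.

Claim: $e_k\leq r-\delta+2\delta g_k$ for $1\leq k\leq m$.

Assume this for the positive indices smaller than $k$. If $i\leq k$ and $(a,b)\in A_i\times B_i$, then
\begin{equation}\label{Eq: cross}
d(a,b)\leq r+\delta+2\delta g_{i-1}.
\end{equation}
For $i=1$ this says $d(x,x')\leq r+\delta$. For $i\geq2$, both $u_X(a,x)$ and $u_X(b,x')$ are at most $e_{i-1}$. By Lemma \ref{Lemma: lower}, partners of $a$ and $b$ are at distance at most $\max\{r,e_{i-1}+\delta\}\leq r+2\delta g_{i-1}$, which gives \eqref{Eq: cross}.

Exactly $N_i-N_{i-1}$ pairs appear for the first time in $A_i\times B_i$. By \eqref{Eq: separated}, \eqref{Eq: cross} and Lemma \ref{Lemma: list},
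\[e_k\leq\ell^\mu(A_k,B_k)\leq r+\delta+2\delta(g_k-1).\]
This proves the claim. The case $k=m$ and Lemma \ref{Lemma: lower} give the statement.
\end{proof}

The idea of keeping two clusters apart by adding points to each of them comes from \cite[Example 4.8]{MP}. Here the heights are chosen according to \eqref{Eq: g}.

\begin{lemma}\label{Lemma: example}
Let $n\geq4$, $m=n-3$ and $N_k=\lfloor(k+3)^2/4\rfloor$ for $k\geq1$. Then $K_\mu(n)\geq2g_m-1$.
\end{lemma}

\begin{proof}
Fix $0<\rho<1$ and $L\geq2g_m+3$. On $\{1,\dots,n\}$ define $u(1,3)=u(2,4)=L$ and, for all other pairs $i<j$,
\[u(i,j)=2L+2\rho\, g_{\max\{j-4,0\}}.\]
Since $(g_k)$ is nondecreasing, this defines an ultrametric space $U$. For $i\neq j$, let $d(i,j)=u(i,j)-1$ if $i,j$ have the same parity, and $d(i,j)=u(i,j)+1$ otherwise. A triangle contains at most one of the pairs $\{1,3\}$, $\{2,4\}$. So any two of its sides add up to at least $3L-2\geq2L+2g_m+1$, which bounds the third side. Thus $d$ defines a metric space $X$, and $d_{GH}(X,U)\leq1/2$.

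Let $A_k$ and $B_k$ be the sets of odd and of even numbers in $\{1,\dots,k+3\}$, so that $\#A_k\cdot\#B_k=N_k$. Let $\Pi_k$ be the partition into $A_k$, $B_k$ and singletons. The first step of the algorithm produces $\Pi_1$ at level $L-1$.

Put $s_k=2L-1+2\rho g_k$ and suppose that the algorithm has reached $\Pi_k$. By Lemma \ref{Lemma: list},
\[\ell^\mu(A_k,B_k)=2L+1+2\rho(g_k-1)=s_k+2(1-\rho)>s_k.\]
A point $j>k+3$ is at distance $s_{j-4}$ from all smaller points of its parity, and at distance $s_{j-4}+2$ from the other smaller points. If $k<m$, the least linkage is therefore $s_k$. The next step adds each $j>k+3$ with $g_{j-4}=g_k$ to the block of its parity, and produces some $\Pi_{k'}$ with $k'>k$. Hence the algorithm passes through increasing levels and ends by merging $A_m$ and $B_m$. Consequently
\[u_X(1,2)=2L+D,\qquad\text{where } D=1+2\rho(g_m-1)\leq L-4.\]

Suppose that some correspondence between $(X,u_X)$ and $U$ has distortion less than $D$. Since $u_X(1,3)=L-1$, the distance between partners of $1$ and $3$ lies in $(0,2L)$. So these partners belong to $\{1,2,3,4\}$, and the same holds for $2$ and $4$. Then partners of $1$ and $2$ are at distance at most $2L$, and the distortion is at least $D$, a contradiction. Hence $d_{GH}(\TU^\mu(X),U)\geq D/2$ and $K_\mu(n)\geq D$. Let $\rho\to1$.
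\end{proof}

\begin{remark}
For complete linkage $g_k=k$, and the spaces above have $1+\omega_U(2)=D$. So the bound $\delta+\omega_U(2\delta)$ of Theorem \ref{Th: modulus} is attained, even after optimizing the correspondence. For $n\geq5$ they also have $b(U)=2\rho$ and $D>1$. Letting $\rho\to1$ shows that the constant $1/4$ in Corollary \ref{Cor: semistable} cannot be increased.
\end{remark}

\textbf{Notation:} Let $p_1,p_2,\dots$ be independent random variables with law $\mu$. For $z\geq0$ put
\[W_\mu(z)=\sum_{j\geq0}\Pr(z\,p_1\cdots p_j\geq1).\]
This is the renewal function of the variables $\ln(1/p_j)$, evaluated at $\ln z$. If $\mu(\{1\})<1$, it is finite, because its $j$-th term is at most $z(\E p_1)^j$.

\begin{lemma}\label{Lemma: renewal}
Let $q=\mu(\{0\})$, with the convention $1/0=\infty$.
\begin{itemize}
\item[a)] For every sequence $(N_k)$, we have $g_m\leq W_\mu(N_m)\leq1/q$.
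\item[b)] For the sequence of Lemma \ref{Lemma: example}, $g_m\to1/q$ as $m\to\infty$.
\item[c)] For that sequence, if $\mu(\{1\})<1$, then $g_m\geq W_\mu((m+3)^2)-C$, where $C$ depends only on $\mu$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $W=W_\mu$. Consider the Markov chain $k_0=m$, $k_j=\sigma(k_{j-1},p_j)$, stopped at the time $\nu\leq m$ when it reaches $0$. Conditioning on the first step and using \eqref{Eq: g}, we get
\[g_m=\E\nu=\sum_{j\geq0}\Pr(\nu>j).\]
By the definition of $\sigma$,
\begin{equation}\label{Eq: step}
N_{k_j}\leq p_jN_{k_{j-1}}\leq N_{k_j+1}\qquad(1\leq j\leq\nu).
\end{equation}

a) If $\nu>j$, then $1\leq N_{k_j}\leq N_mp_1\cdots p_j$. Hence $g_m\leq W(N_m)$. The $j$-th term of $W$ is at most $(1-q)^j$, so $W\leq1/q$.

b) For fixed $p>0$, $\sigma(k,p)\to\infty$ as $k\to\infty$. So if $p_1,\dots,p_j$ are positive, then $\nu>j$ for all large $m$. Fatou's lemma gives $\liminf g_m\geq\sum_j(1-q)^j=1/q$.

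c) Let $\kappa$ be an almost surely finite stopping time. Separating the indices $j<\kappa$ from the indices $j\geq\kappa$ in the definition of $W$ gives
\begin{equation}\label{Eq: stopping}
W(z)\leq\E\kappa+\E\,W(z\,p_1\cdots p_\kappa).
\end{equation}
Let $z,z'\geq1$. The first $j$ with $zp_1\cdots p_j<1$ is a stopping time with mean $W(z)$. Using it in \eqref{Eq: stopping} at the point $zz'$, we obtain $W(zz')\leq W(z)+W(z')$. In particular, $W(z)\leq W(e)(1+\ln z)$ for $z\geq1$.

Now $N_1=4$ and $N_{k+1}/N_k=1+1/\lfloor(k+3)/2\rfloor\leq e^{2/k}$ for $k\geq1$. By \eqref{Eq: step},
\[N_mp_1\cdots p_\nu\leq N_1\prod_{j=1}^{\nu-1}\frac{N_{k_j+1}}{N_{k_j}}\leq4e^{2S},\qquad\text{where } S=\sum_{j=1}^{\nu-1}\frac1{k_j}.\]
Thus \eqref{Eq: stopping} with $\kappa=\nu$ yields
\[W(N_m)\leq g_m+W(e)(1+\ln4+2\E S).\]

For $2^i\leq k<2^{i+1}$ we have $(2^i+1)^2/4\leq N_k\leq(2^i+1)^2$. By \eqref{Eq: step}, the chain can still be in this range $j$ steps after entering it only if the product of the $j$ new variables is at least $1/4$. So the expected number of visits to the range is at most $W(4)$, and $\E S\leq\sum_{i\geq0}2^{-i}W(4)=2W(4)$. Finally, $(m+3)^2\leq5N_m$, whence $W((m+3)^2)\leq W(N_m)+W(5)$.
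\end{proof}

\begin{theorem}\label{Th: main}
Let $n\geq4$.
\begin{itemize}
\item[a)] For complete linkage, $2n-7\leq K_\mu(n)\leq2n-3$.
\item[b)] For every other $\mu$,
\[K_\mu(n)=2W_\mu(n^2)+O(1),\]
where the implied constant depends only on $\mu$.
\item[c)] For average linkage, $K_\mu(n)=4\ln n+O(1)$. More precisely, if $H_k=\sum_{j=1}^k1/j$, then
\[-5\leq K_\mu(n)-2\big(H_{\lfloor n/2\rfloor}+H_{\lceil n/2\rceil}\big)\leq-3.\]
\item[d)] For every $\mu$, $\sup_nK_\mu(n)=2/\mu(\{0\})-1$. In particular, $K_\mu$ is bounded if and only if $\mu(\{0\})>0$.
\end{itemize}
\end{theorem}

\begin{proof}
Part a) follows from Corollary \ref{Cor: semistable} and from Lemma \ref{Lemma: example} with $g_m=n-3$.

By Lemma \ref{Lemma: upper}, $K_\mu(n)$ is at most the largest value of $2g_m-1$ over the sequences described there. These have $N_m\leq n^2$, so Lemma \ref{Lemma: renewal} a) gives the upper bounds in b) and d). The lower bounds follow from Lemma \ref{Lemma: example} and parts c) and b) of Lemma \ref{Lemma: renewal}.

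For average linkage, Lemma \ref{Lemma: list} reads $N_k(g_k-1)=\sum_{i=1}^k(N_i-N_{i-1})g_{i-1}$. Subtracting consecutive identities gives
\[g_k-g_{k-1}=1-\frac{N_{k-1}}{N_k}.\]
For the sequences of Lemma \ref{Lemma: upper} and $k\geq2$, this is at most
\[\Big(1-\frac{a_{k-1}}{a_k}\Big)+\Big(1-\frac{b_{k-1}}{b_k}\Big)\leq(H_{a_k}-H_{a_{k-1}})+(H_{b_k}-H_{b_{k-1}}).\]
Hence $g_m\leq H_{a_m}+H_{b_m}-1\leq H_{\lfloor n/2\rfloor}+H_{\lceil n/2\rceil}-1$, by concavity of $k\mapsto H_k$. In Lemma \ref{Lemma: example} the two sizes start at $2$ and grow one unit at a time, and raising a size to $j$ adds $1/j$ to $g$. There, $g_m=H_{\lfloor n/2\rfloor}+H_{\lceil n/2\rceil}-2$. This proves c).
\end{proof}

\begin{cor}
If $\mu(\{1\})<1$ and $M=\int\ln(1/p)\,d\mu(p)\in(0,\infty]$, then $K_\mu(n)/\ln n\to4/M$.
\end{cor}

\begin{proof}
If $\mu(\{0\})>0$, then $M=\infty$ and $K_\mu$ is bounded. Otherwise, the elementary renewal theorem \cite[Chapter XI]{F} states that $W_\mu(e^x)/x\to1/M$ as $x\to\infty$.
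\end{proof}

\begin{remark}
The upper bounds use only (T1) and \eqref{Eq: separated}, and the levels in Lemma \ref{Lemma: example} are increasing. So Theorem \ref{Th: main} also holds under the convention of \cite{MP} whenever the resulting method is normal.
\end{remark}

\section{Stability of HC methods}\label{Section: stable}

Boundedness of $K_\mu$ does not imply stability.

\begin{example}\label{Ex: unstable}
Take two sets of $k$ points, with internal distances $1-\varepsilon$, where $0\leq\varepsilon\leq1/4$. Let one cross distance be $1$ and all the others $3/2$. The output of $\T^\mu$ has diameter $1$ if $\varepsilon=0$, and $1+\frac12\mu((k^{-2},1])$ if $\varepsilon>0$. Since $k$ is arbitrary, $\T^\mu$ is stable only if it is single linkage.
\end{example}

We turn to methods whose levels are distances of the input. Deforming the input along a path is the strategy of \cite[Section 5]{MP}. The use of threshold graphs to study continuous methods which commute with monotone changes of scale goes back to the order-theoretic literature, see \cite{JS} and \cite{J}. In our setting this commutation has to be proved, and continuity only controls the output up to isometry.

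\begin{lemma}\label{Lemma: scale}
Let $\T$ be a stable method such that $u_X$ always takes values in $\Delta(X)$. Let $\phi\colon\Delta(X)\to[0,\infty)$ be nondecreasing, with $\phi(0)=0$, and suppose that $\phi\circ d$ is a pseudometric. If $Y$ is the metric quotient of $(X,\phi\circ d)$, then $\TU(Y)$ is isometric to the metric quotient of $(X,\phi\circ u_X)$.
\end{lemma}

\begin{proof}
For $0\leq s<1$, the function $\phi_s(t)=(1-s)t+s\phi(t)$ is strictly increasing and $X_s=(X,\phi_s\circ d)$ is a metric space. These spaces form a continuous path which tends to $Y$ as $s\to1$. By hypothesis, $\TU(X_s)=(X,\phi_s\circ v_s)$, where $v_s$ belongs to the finite set of ultrametrics on $X$ with values in $\Delta(X)$.

The isometry type of $v_s$ is locally constant. Otherwise there would be $s_k\to s<1$ with all $v_{s_k}$ equal to one ultrametric $v$ which is not isometric to $v_s$. Then $\TU(X_{s_k})$ tends to $(X,\phi_s\circ v)$ and, by stability, to $(X,\phi_s\circ v_s)$. These limits are isometric, which is impossible because $\phi_s$ is injective.

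Thus $\TU(X_s)$ is isometric to $(X,\phi_s\circ u_X)$ for all $s<1$. Let $s\to1$ and use stability again.
\end{proof}

\textbf{Notation:} For a finite graph $G$, let $d_G$ be the metric on its vertices equal to $1$ on edges and $2$ on the other pairs of distinct vertices. Apply $\T$ to this space. Let $\pi(G)$ be the multiset of sizes of the blocks at level $1$, and $\beta(G)$ their number. A \emph{blow-up} of $G$ is obtained by replacing each vertex by a nonempty clique, and each edge by all the edges between the two cliques. Let $G_t(X)$ be the graph joining the distinct points of $X$ at distance at most $t$.

\begin{lemma}\label{Lemma: graphs}
Let $\T$ be as in Lemma \ref{Lemma: scale} and satisfy (T1).
\begin{itemize}
\item[a)] The multiset of sizes of the blocks of $\theta_X(t)$ is $\pi(G_t(X))$.
\item[b)] If $G\subset H$ have the same vertices, then $\pi(H)$ is obtained by grouping the entries of $\pi(G)$ and adding those in each group.
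\item[c)] If $\tilde G$ is a blow-up of $G$, then $\beta(\tilde G)=\beta(G)$.
\item[d)] If $G$ is a disjoint union of cliques, then $\pi(G)$ consists of their sizes.
\end{itemize}
\end{lemma}

\begin{proof}
For a), apply Lemma \ref{Lemma: scale} with $\phi=1$ on $(0,t]$ and $\phi=2$ on $(t,\infty)$. For b), apply a) to the metric $(d_G+d_H)/2$ at levels $1$ and $3/2$.

For c), give the vertices of $\tilde G$ distance $1/2$ inside each clique and the distance $d_G$ between different cliques. By a), the output has $\beta(\tilde G)$ blocks at level $1$. Apply Lemma \ref{Lemma: scale} with the map $\phi$ which sends $1/2$ to $0$ and fixes the other distances. The quotient of the input is given by $d_G$, and the number of blocks at level $1$ is unchanged.

For d), let $G$ have $k$ cliques. It is a blow-up of a graph with $k$ vertices, so $\beta(G)\leq k$ by c). By (T1) each block lies in a clique. Hence the blocks are the cliques.
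\end{proof}

\begin{theorem}\label{Th: rigid}
Let $\T$ be an $HC$ method such that, for every $X$, $u_X\geq u_{SL}$ and every level not exceeding $\diam X$ belongs to $\Delta(X)$. Then $\T$ is stable if and only if it is single linkage.
\end{theorem}

\begin{proof}
One implication is Proposition \ref{Prop: CM}. Let $\T$ be stable, and suppose first that all the levels belong to $\Delta(X)$, so that Lemma \ref{Lemma: graphs} applies.

Claim: $\beta(G)$ is at most the number of components of $G$.

Let the vertices be $1,\dots,n$. For any graph $H$ on them, let $\tilde H$ be the blow-up in which $i$ is replaced by a clique of size $2^i$. Compare $\tilde G$ with the blow-up of the edgeless graph. By parts b) and d) of the lemma, there is a partition $\Pi$ of $\{1,\dots,n\}$ with
\[\pi(\tilde G)=\Big\{\sum_{i\in C}2^i\ \Big|\ C\in\Pi\Big\}.\]
By uniqueness of binary expansions, only one partition has this property. Now let $H$ have a single edge $\{i,j\}$, taken from $G$. Then $\tilde H\subset\tilde G$ is a disjoint union of cliques, of sizes $2^i+2^j$ and $2^k$ for $k\neq i,j$. Parts b) and d) give a partition with the same property in which $i$ and $j$ are together. It must be $\Pi$. So each component of $G$ lies in a member of $\Pi$. Since $\beta(G)=\beta(\tilde G)=\#\Pi$, the claim follows.

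By (T1), $\theta_X(t)$ refines the partition into $t$-components. By part a) of the lemma and the claim, it does not have more members. Hence $u_X=u_{SL}$.

In the general case, consider the method given by $\min\{u_X,\diam X\}$. It is stable, because the diameter is continuous for $d_{GH}$. It satisfies (T1) and its levels belong to $\Delta(X)$. So it is single linkage, and $u_X=u_{SL}$ whenever $\max u_{SL}<\diam X$.

This inequality holds if $X$ has at least three points and distinct pairs have distinct distances. Such spaces are dense: on $X\times\{1,2,3\}$, add to the pseudometric induced by $d$ a generic number in $[\varepsilon,2\varepsilon]$ for each pair of distinct points. By continuity, $(X,u_X)$ and $(X,u_{SL})$ are isometric for every $X$. The sums of their distances then agree, and (T1) gives $u_X=u_{SL}$.
\end{proof}

\begin{cor}
Let $\ell\geq\ell^{SL}$ and let $P$ be any unchaining condition. If $\T(\ell;P)$ differs from single linkage on some input, then it is not stable.
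\end{cor}

The hypothesis on the levels in Theorem \ref{Th: rigid} cannot be removed, even for normal standard methods. To show this, we build a method in which merging at level $t$ requires some earlier sub-blocks to be close in complete linkage.

\textbf{Notation:} Fix $0<\lambda<1/2$. Given $(X,d)$ and a pseudo-ultrametric $v$ on $X$, let $O_s^v(x)=\{x\}\cup\{a\,|\,v(x,a)<s\}$. Let $w_v(x,x')$ be the least $t\geq0$ such that
\begin{equation}\label{Eq: w}
\ell^{CL}\big(O_s^v(x),O_s^v(x')\big)\leq(1-\lambda)t+\lambda s\quad\text{for some } s\in[0,t].
\end{equation}
Here $\ell^{CL}$ is computed with $d$, and the two sets may overlap. The left side is bounded, nondecreasing and left continuous in $s$, so the numbers $t$ satisfying \eqref{Eq: w} form a closed half-line. Notice that $w_v\geq d$ and $w_v(x,x)=0$. Let $\Phi_X(v)(x,x')$ be the least $t$ for which $x$ and $x'$ are joined by a $t$-chain of $w_v$. Then $\Phi_X(v)$ is an ultrametric and $u_{SL}\leq\Phi_X(v)\leq w_v$.

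\begin{lemma}\label{Lemma: fixed}
The map $\Phi_X$ has a unique fixed point $v_X$. A correspondence with distortion $\delta$ between finite spaces $X$ and $Y$ has distortion at most $\delta/(1-2\lambda)$ between $(X,v_X)$ and $(Y,v_Y)$.
\end{lemma}

\begin{proof}
Suppose that the correspondence has distortion at most $\eta$ between pseudo-ultrametrics $v$ on $X$ and $v'$ on $Y$. Let $(x,y),(x',y')$ belong to it. Put $t=w_v(x,x')$, take $s$ as in \eqref{Eq: w}, and let $s'=\max\{s-\eta,0\}$. Every point of $O_{s'}^{v'}(y)$ has a partner in $O_s^v(x)$, and likewise for $y'$ and $x'$. Therefore
\[\ell^{CL}\big(O_{s'}^{v'}(y),O_{s'}^{v'}(y')\big)\leq(1-\lambda)t+\lambda s+\delta\leq(1-\lambda)(t+\eta')+\lambda s',\]
where $\eta'=(\delta+\lambda\eta)/(1-\lambda)$. So $w_{v'}(y,y')\leq w_v(x,x')+\eta'$. Transferring chains and using symmetry, the distortion between $\Phi_X(v)$ and $\Phi_Y(v')$ is at most $\eta'$.

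For the identity of $X$, this says that $\Phi_X$ is a contraction, with ratio $\lambda/(1-\lambda)$, of the complete space of pseudo-ultrametrics on $X$ with the supremum distance. So it has a unique fixed point, to which all iterations converge. Iterate $\Phi_X$ and $\Phi_Y$ starting from zero. The bound $\eta\leq\delta/(1-2\lambda)$ is preserved at each step and passes to the limit.
\end{proof}

\begin{lemma}\label{Lemma: restriction}
If $A$ is a closed ball of $v_X$, with the metric induced by $d$, then $v_A=v_X|_A$.
\end{lemma}

\begin{proof}
Let $T$ be the radius, $v=v_X$ and $t\leq T$. For $x\in A$ and $s\leq t$ we have $O_s^v(x)\subset A$. So, for points of $A$, condition \eqref{Eq: w} is the same in $X$ with $v$ as in $A$ with $v|_A$. Since $v\leq w_v$, a $t$-chain of $w_v$ starting in $A$ stays in $A$. Thus, for $x,x'\in A$, we have $\Phi_A(v|_A)(x,x')\leq t$ if and only if $v(x,x')\leq t$. As $v\leq T$ on $A$, it follows that $v|_A$ is the fixed point of $\Phi_A$.
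\end{proof}

\begin{theorem}\label{Th: Lipschitz}
For every $0<\lambda<1/2$, the method $X\mapsto(X,v_X)$ is a normal, faithful, standard linkage-based method with increasing sequence $(R_i)$. It is $1/(1-2\lambda)$-Lipschitz with respect to $d_{GH}$, and it produces blocks that single linkage does not produce at any level.
\end{theorem}

\begin{proof}
The Lipschitz bound is Lemma \ref{Lemma: fixed}. Define $\ell(A,B)$ as the least $t$ for which there are $a\in A$, $b\in B$ and $s\in[0,t]$ with
\[\ell^{CL}\big(O_s^{v_A}(a),O_s^{v_B}(b)\big)\leq(1-\lambda)t+\lambda s.\]
The ultrametrics $v_A,v_B$ depend only on the distances inside $A$ and inside $B$, and by uniqueness they are preserved by isometries. Hence $\ell$ is invariant under isometries and nondecreasing in the cross distances. We have $\ell\geq\ell^{SL}$ because $s\leq t$, and the choice $s=t=\ell^{CL}(A,B)$ gives $\ell\leq\ell^{CL}$. So $\ell$ is a linkage function. Its standard method is normal and faithful by Proposition \ref{Prop: tight} and Corollary \ref{Cor: semistable}.

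Let us check that this method returns $v=v_X$. Let $0=t_0<t_1<\cdots$ be the values of $v$, and let $\Pi_i$ be its partition into closed balls of radius $t_i$. Since $v=\Phi_X(v)$, these are the $t_i$-components of $w_v$. Take distinct $A,B\in\Pi_{i-1}$. For $a\in A$ and $s\leq t_i$, the set $O_s^v(a)$ lies in $A$, so it equals $O_s^{v_A}(a)$ by Lemma \ref{Lemma: restriction}. The same holds in $B$. Hence, for $t\leq t_i$,
\[\ell(A,B)\leq t\iff w_v(a,b)\leq t\text{ for some }(a,b)\in A\times B.\]
On $A\times B$ we have $w_v\geq v\geq t_i$. Therefore no linkage in $\Pi_{i-1}$ is smaller than $t_i$, and merging along the pairs with linkage $t_i$ gives exactly $\Pi_i$. By induction, $R_i=t_i$ and $\Theta_i=\Pi_i$.

Finally, on the real line the definition gives $\ell(\{0,1\},\{3\})=\frac{2-\lambda}{1-\lambda}$, attained at $s=1$. If $2<c<\frac{2-\lambda}{1-\lambda}$, the method applied to $\{0,1,3,3+c\}$ forms the block $\{3,3+c\}$ at level $c$. This set is not a $t$-component for any $t$.
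\end{proof}

\section{Discussion}\label{Section: discussion}

Semi-stability follows from two elementary properties of the output, so by itself it does not distinguish between the usual linkages. The constants $K_\mu(n)$ do. When nothing is known about the branch lengths, an error $\varepsilon$ in the data is guaranteed to be harmless for complete linkage if $\varepsilon n$ is small, and for average linkage if $\varepsilon\ln n$ is small. Rescaling the spaces of Lemma \ref{Lemma: example} shows that neither condition can be relaxed. Giving any fixed positive weight to the minimum removes the dependence on $n$, although by Example \ref{Ex: unstable} it does not make the method stable. We have not determined the bounded terms in Theorem \ref{Th: main}.

Theorem \ref{Th: rigid} shows that the instability of unchaining methods does not depend on the particular condition imposed. It is forced as soon as the levels are chosen among the distances of the input. By Theorem \ref{Th: Lipschitz}, a linkage-based method can delay mergers and remain stable if it is allowed other levels. It would be interesting to describe all the linkage functions with this property.

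\end{document}
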